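# Short proofs of the Bandelt–Crama–Spieksma bounds for multi-dimensional assignment heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandelt, Crama and Spieksma studied the $k$-dimensional assignment problem with edge lengths that satisfy the triangle inequality up to a factor $\tau$. They proved that, for sum and star costs, the multiple-hub heuristic has ratio at most $(2/k)[(k-2)\tau+1]$, and that this is tight for $\tau=1$. We give a short proof that also yields their tight bounds for both hub heuristics with sum, star, tour and tree costs under the ordinary triangle inequality. All these upper bounds come from one chain of inequalities, and all tightness statements from one construction. We also give short proofs of their three theorems on recursive heuristics, which assume sum costs and the triangle inequality.

*Key words:* Multi-dimensional assignment; Triangle inequality; Hub heuristics; Worst-case ratio

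## 1. Introduction

Let $I=\{0,\dots,k-1\}$, and let $X_i$ ($i\in I$) be disjoint sets of $p$ vertices each. Any two vertices $u,v$ in different sets form an edge of length $d(u,v)\ge 0$; we put $d(v,v)=0$. A *clique* is a set $X=\{x_0,\dots,x_{k-1}\}$ with $x_i\in X_i$, and an *assignment* is a partition $M$ of the vertices into cliques. For any function $c$ on cliques, write $c(M)=\sum_{X\in M}c(X)$. The *$k$-dimensional assignment problem* asks for an assignment $M_{\rm opt}$ minimizing $c$. For $k=2$ all heuristics below are exact, so we assume $k\ge3$.

Extending work of Crama and Spieksma [2] on $k=3$, Bandelt, Crama and Spieksma [1] proved six theorems about heuristics for this problem. The central one is the constant-factor guarantee restated below as Theorem 3.2. Its key step is an average over all hubs, as in Wong's work on network design [8] and Gusfield's on sequence alignment [4]. Queyranne and Spieksma [6] later showed, for the more general transportation problem, that a worst-case analysis can be carried out without explicit knowledge of the cost function. We use both ideas.

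Our aim is a simpler proof of that theorem and, with it, of the other five. In [1] the hub heuristics are analyzed four times, once for each cost function. Tightness in the three hub theorems rests on three families of instances, evaluated cost by cost. One family depends on the parity of $k$, and the details for odd $k$ are left to the reader.

We observe that, under the triangle inequality and after scaling, all four costs lie between half the tour cost and the star cost. These two extremes coincide when all distances in a clique pass through one vertex. We then construct, from any metric on $k$ points, an instance in which the hub heuristics return only such cliques. Thus neither the cost functions nor the parities need separate treatment. The matchings are optimal simply because every vertex is matched to a nearest one. The price is size: our instances are exponential in $k^2$, whereas [1] needs only $p=k$ for Theorems 3.1 and 3.2.

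For the recursive heuristics the saving is more modest. We keep the exchange argument of [1] and shorten the deductions from it.

Section 2 compares the cost functions. Section 3 describes the heuristics and states the six theorems, numbered as in [1]. Sections 4 and 5 prove them in full. The supplementary $\tau$-dependent estimates in [1] that are not part of these theorems are not treated.

Throughout, $\tau$ is the least constant, assumed finite, such that

$$d(u,v)\le\tau\,\bigl(d(u,z)+d(z,v)\bigr)\tag{1.1}$$

for all $u,v,z$ in three different sets $X_i$. We put $\rho=(k-2)\tau+1$, and call an instance *metric* if $\tau\le1$.

## 2. The cost functions

A *pattern* is a symmetric nonnegative matrix $w=(w_{ij})_{i,j\in I}$ with zero diagonal. It is *metric* if it satisfies the triangle inequality. A clique has the pattern $w_{ij}=d(x_i,x_j)$, and all our costs are functions of this pattern.

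**Sum and star costs.** Put

$$s_h=\sum_i w_{hi},\qquad \mathrm{star}=\min_h s_h,\qquad \mathrm{sum}=\sum_{i<j}w_{ij}=\frac12\sum_h s_h .$$

Fix $h$, and bound each edge of a clique that avoids $h$ by $w_{ij}\le\tau(w_{ih}+w_{hj})$. Each edge at $h$ is used $k-2$ times, so $\mathrm{sum}\le\rho s_h$. Hence

$$\mathrm{sum}/\rho\le\mathrm{star}.\tag{2.1}$$

This is all that the upper bound in Theorem 3.2 requires.

**Tour and tree costs.** Let $\mathrm{tour}$ and $\mathrm{tree}$ be the minimum lengths of a Hamiltonian cycle and of a spanning tree on $I$. For metric patterns,

$$\tfrac12\mathrm{tour}\le\mathrm{tree}\le\mathrm{star},\qquad \tfrac12\mathrm{tour}\le\frac{\mathrm{sum}}{k-1}\le\mathrm{star}.$$

The first inequality is the usual walk around a tree with shortcuts (see [7]). The second holds because a star is a tree. The third holds because the average Hamiltonian cycle has length $2\,\mathrm{sum}/(k-1)$. The fourth follows from (2.1).

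**Regular costs.** Call $c$ *regular* if it is invariant under permutations of $I$ and satisfies $\frac12\mathrm{tour}\le c\le\mathrm{star}$ on metric patterns. We have just shown that

$$\mathrm{sum}/(k-1),\qquad \mathrm{star},\qquad \mathrm{tour}/2,\qquad \mathrm{tree}$$

are regular. For regular $c$ and metric $w$,

$$s_h\le(k-1)\,c,\qquad \mathrm{sum}\le\lfloor k^2/4\rfloor\,c.\tag{2.2}$$

To see this, number the indices modulo $k$ along a shortest tour. Each $w_{hi}$ is at most the length of either arc between $h$ and $i$, and hence at most $\frac12\mathrm{tour}\le c$. This gives the first inequality. Using the arc with fewer edges gives

$$\sum_i w_{i,i+j}\le\min(j,k-j)\cdot\mathrm{tour}.$$

Summing over $j=1,\dots,k-1$ yields $2\,\mathrm{sum}\le\lfloor k^2/4\rfloor\,\mathrm{tour}$, and the second inequality follows.

Finally, call $w$ *centered at $h$* if $w_{ij}=w_{ih}+w_{hj}$ for all $i\ne j$. Every Hamiltonian cycle then has length $2s_h$, while $\mathrm{star}\le s_h$. So for every regular $c$,

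$$c(w)=s_h(w)\quad\text{if $w$ is centered at $h$.}\tag{2.3}$$

## 3. The heuristics and their performance

The upper bounds hold however ties are broken. As in [1], a bound is *tight* if it is attained, with $c(M_{\rm opt})>0$, for some instance and some way of breaking ties.

**Hub heuristics.** For each pair $h\ne i$, choose a minimum length perfect matching $M_{hi}=M_{ih}$ between $X_h$ and $X_i$. The *single-hub heuristic* with hub $h$ groups each vertex of $X_h$ with its $k-1$ partners, giving an assignment $M_h$. The *multiple-hub heuristic* returns a cheapest assignment $M_H$ among $M_0,\dots,M_{k-1}$.

**Theorem 3.1.** *On metric instances with sum, star, tour or tree costs, $c(M_h)\le(k-1)\,c(M_{\rm opt})$. The bound is tight for each of the four costs.*

**Theorem 3.2.** *On all instances with sum or star costs,*

$$c(M_H)\le\frac2k\,[(k-2)\tau+1]\,c(M_{\rm opt}).$$

*For $\tau=1$ the bound is tight for both costs.*

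**Theorem 3.3.** *On metric instances with tour or tree costs, $c(M_H)\le\frac2k\lfloor k^2/4\rfloor\,c(M_{\rm opt})$. The bound is tight for both costs.*

The last factor equals $\frac12k$ for even $k$ and $\frac12(k-1/k)$ for odd $k$.

**Recursive heuristics.** Given a permutation $\sigma$ of $I$, the *single-pass heuristic* starts with the vertices of $X_{\sigma(0)}$ as partial cliques. In step $j=1,\dots,k-1$ it matches the partial cliques with $X_{\sigma(j)}$ so that the enlarged partial cliques have minimum total cost. Its output is $M_\sigma$. The *multiple-pass heuristic* returns a cheapest $M_\sigma$, denoted $M_R$.

**Theorem 3.4.** *On metric instances with sum costs, $c(M_\sigma)\le\frac k2\,c(M_{\rm opt})$.*

**Theorem 3.5.** *On metric instances with sum costs and $k=4$, $c(M_\sigma)\le\frac{13}7\,c(M_{\rm opt})$, and the bound is tight.*

**Theorem 3.6.** *On metric instances with sum costs, $c(M_R)\le2\,\frac{k+1}{k-1}\ln(k+1)\,c(M_{\rm opt})$.*

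## 4. Hub heuristics

Multiplying $c$ by a positive constant changes no ratio. For the upper bound in Theorem 3.2 we may therefore take $c=\mathrm{sum}/\rho$ or $c=\mathrm{star}$. By (2.1), both satisfy $\mathrm{sum}/\rho\le c\le\mathrm{star}$. For Theorems 3.1 and 3.3 we may take $c$ regular. In every case $c\le\mathrm{star}\le s_h$.

The quantity $s_h(M)$ is the total length of the $k-1$ matchings that $M$ induces between $X_h$ and the other sets. Since $M_h$ minimizes each of these lengths,

$$c(M_h)\le s_h(M_h)\le s_h(M_{\rm opt}).\tag{4.1}$$

Averaging over $h$ gives

$$c(M_H)\le\frac2k\,\mathrm{sum}(M_{\rm opt}).\tag{4.2}$$

Inserting $\mathrm{sum}\le\rho c$ proves the bound of Theorem 3.2. Inserting (2.2) in (4.1) and (4.2) proves the bounds of Theorems 3.1 and 3.3.

**Example 4.1.** To prove tightness, let $c$ be regular and let $w$ be a nonzero metric pattern. We use labels to record which sets a path has visited, a device familiar from covering graphs [3].

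*The instance.* A *label* is a graph $g$ on the vertex set $I$. Write $g\oplus ij$ for the graph obtained by toggling the edge $ij$. Let $X_i$ consist of all pairs $(i,g)$, so that $p$ is the number of labels. For $i\neq j$, join $(i,g)$ to $(j,g)$ and to $(j,g\oplus ij)$ by *links* of length $w_{ij}$. Let $d$ be the shortest path distance along links, so the instance is metric.

By the triangle inequality for $w$, every path from $X_i$ to $X_j$ has length at least $w_{ij}$. Hence links are shortest paths. The cliques $I\times\{g\}$ therefore have pattern $w$; they form an assignment $N$. Also, the matching

$$M_{hi}=M_{ih}:\quad (h,g)\longleftrightarrow(i,g\oplus hi)$$

pairs each vertex with a nearest vertex of the other set, so it has minimum length.

A clique of $M_h$ consists of $x_h=(h,g)$ and the vertices $x_i=(i,g\oplus hi)$, $i\ne h$. For distinct $i,j\ne h$, a path from $x_i$ to $x_j$ must toggle $hi$, so it must visit $X_h$. Its length is thus at least $w_{ih}+w_{hj}$, and the path through $x_h$ attains this. The clique is therefore centered at $h$, and (2.3) gives

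$$c(M_h)=p\,s_h(w),\qquad c(N)=p\,c(w).\tag{4.3}$$

*Making all hubs alike.* Take the disjoint union of the instances for the $k$ cyclic shifts $(w_{i+r,j+r})_{i,j}$ of $w$. Give every edge between different copies the largest length occurring within the copies. The union is metric, and matched vertices remain nearest. Adding (4.3) over the copies shows that every hub has cost $p\sum_r s_r(w)$, where $p$ still counts the labels. Thus, in the union,

$$c(M_H)=2p\,\mathrm{sum}(w),\qquad c(N)=kp\,c(w).\tag{4.4}$$

*The choice of $w$.* For $S\subset I$, let $w_{ij}=1$ if exactly one of $i,j$ is in $S$, and $w_{ij}=0$ otherwise. This pattern is metric.

- If $S=\{h\}$, then $w$ is centered at any index other than $h$, so $c(w)=1$ by (2.3). Moreover $s_h(w)=\mathrm{sum}(w)=k-1$. The ratios in (4.3) and (4.4) are $k-1$ and $\frac2k(k-1)$.
- If $|S|=\lfloor k/2\rfloor$, then $\frac12\mathrm{tour}(w)=\mathrm{tree}(w)=1$ and $\mathrm{sum}(w)=\lfloor k^2/4\rfloor$. For these two costs the ratio in (4.4) is $\frac2k\lfloor k^2/4\rfloor$.

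These instances contain a triangle with lengths $0,1,1$, so they have $\tau=1$. Their ratios equal the upper bounds, which forces $N$ to be optimal. This completes the proofs of Theorems 3.1–3.3.

The next example is not needed for the six theorems. It shows that Theorem 3.2 is in fact tight for every $\tau\ge\frac12$.

**Example 4.2.** Keep the vertices, links and matchings of Example 4.1, but use only the lengths $1$ and $2\tau$. Then (1.1) holds automatically. The only links inside a clique of $M_h$ are those at $x_h$.

For sum costs, give length $1$ to the links and $2\tau$ to all other edges. The cliques of $N$ cost $k(k-1)/2$, and those of every $M_h$ cost $(k-1)\rho$.

For star costs, take $k$ copies. In copy $r$ give length $1$ to the links meeting $X_r$. Give length $2\tau$ to all other edges, including those between copies. The cliques of $N$ cost $k-1$. Those of $M_h$ cost $k-1$ in copy $h$ and $1+2\tau(k-2)$ elsewhere, for an average of $2(k-1)\rho/k$.

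In both instances matched vertices are nearest, and a triangle with lengths $1,1,2\tau$ shows that the parameter is exactly $\tau$. The ratio is $2\rho/k$ in both.

## 5. Recursive heuristics

Let $c=\mathrm{sum}$, let the instance be metric, and number the sets so that $\sigma$ is the identity. Put

$$D_{ij}=\sum_{X\in M_\sigma}d(x_i,x_j),\qquad A_j=\sum_{i<j}D_{ij},\qquad S_j=A_1+\dots+A_{j-1}.$$

Thus $A_j$ is the cost added in step $j$, $S_1=0$, and $S_k=c(M_\sigma)$. Starred symbols denote the same quantities for $M_{\rm opt}$.

The exchange argument of [1] runs as follows. Fix $h<j$. In step $j$ one could give each partial clique the vertex of $X_j$ that $M_{\rm opt}$ groups with its vertex $x_h$. Routing the new edges through $x_h$ bounds the cost of this option, so

$$A_j\le jD^*_{hj}+\sum_{i<j}D_{ih}.\tag{5.1}$$

Averaging over $h<j$ gives

$$A_j\le A_j^*+\frac2jS_j,\qquad\text{that is,}\qquad S_{j+1}\le\frac{j+2}{j}S_j+A_j^*.\tag{5.2}$$

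*Proof of Theorem 3.4.* Summing $D^*_{hi}\le D^*_{hj}+D^*_{ij}$ over $h<i<j$ gives $S_j^*\le(j-1)A_j^*$. The inequality $S_j\le\frac j2S_j^*$ is trivial for $j=1$. If it holds for $j$, then (5.2) gives

$$S_{j+1}\le\frac{j+2}2S_j^*+A_j^*\le\frac{j+1}2\,(S_j^*+A_j^*)=\frac{j+1}2S^*_{j+1}.\qquad\square$$

*Proof of Theorem 3.5.* Put $a=A_1^*$, $b=A_2^*$, $e=D^*_{03}+D^*_{13}$ and $f=D^*_{23}$. Then $c(M_{\rm opt})=a+b+e+f$, and the triangle inequality gives $a\le b$ and $a\le e$. By (5.2), $S_2\le a$, $A_2\le a+b$ and $S_3\le2a+b$.

For $j=3$, apply (5.2), and also (5.1) with $h=2$:

$$\begin{aligned}3S_4&\le5S_3+3(e+f)\le10a+5b+3e+3f,\\ S_4&\le S_3+A_2+3f\le3a+2b+3f.\end{aligned}$$

Four times the first line plus nine times the second gives

$$21S_4\le67a+38b+12e+39f\le39(a+b+e+f),$$

because $28a\le b+27e$. This is the upper bound. Tightness is shown next. $\square$

**Example 5.1** (after [1, Example 8.2]). Let $X_i=\{i\}\times\mathbb Z_3$ for $i=0,\dots,3$, and put

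$$Z_t=I\times\{t\},\qquad Y_t=\{(0,t),(1,t+1),(2,t+2)\}.$$

Edges inside a set $Z_t$ have length $1$, except that the edge between $X_0$ and $X_1$ has length $2$. Edges inside a set $Y_t$ have length $2$. All other edges have length $3$. Two adjacent unit edges lie in the same $Z_t$, so no triangle has lengths $1,1,3$, and the instance is metric.

The heuristic may begin with the pairs $\{(0,t),(1,t+1)\}$, which have the least possible length $2$. Any vertex of $X_2$ adds $4$ to any such pair, so the heuristic may form the triples $Y_t$. Any vertex of $X_3$ then adds $1+3+3=7$. Each resulting clique costs $13$, whereas each $Z_t$ costs $7$.

*Proof of Theorem 3.6.* Divide the second form of (5.2) by $(j+1)(j+2)$ and sum over $j$. The terms $S_j/(j(j+1))$ telescope, leaving

$$c(M_\sigma)\le k(k+1)\sum_{j=1}^{k-1}\frac{A_j^*}{(j+1)(j+2)}.$$

Now keep $M_{\rm opt}$ fixed and average over all orders $\sigma$. (Von Lindheim [5] also uses a random order, for the corresponding algorithm with squared Euclidean costs.) The quantity $A_j^*$ accounts for $j$ of the $\binom k2$ pairs of sets, so its average is $j\,c(M_{\rm opt})/\binom k2$. Hence

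$$c(M_R)\le2\,\frac{k+1}{k-1}\sum_{j=1}^{k-1}\frac{j}{(j+1)(j+2)}\;c(M_{\rm opt}).$$

The sum is at most $\sum_{j=1}^{k-1}1/(j+2)\le\ln(k+1)$. $\square$
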